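# Incomplete Cholesky Factorization of Hybrid Finite Element Matrices with Applications in Combined Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incomplete Cholesky (IC) factorization for positive definite matrices assembled from positive semidefinite element matrices. Suppose that, as in hybridized methods, each unknown belongs to at most two cells, and that the unknowns shared by two cells are numbered consecutively. We prove that IC(0) on the element pattern has only positive pivots whenever no three cells are mutually adjacent. No sign or dominance condition is needed. Omitting certain updates gives a factorization with the same pattern that has positive pivots on every mesh. For each mesh and ordering, the supremum of the largest preconditioned eigenvalue over all element matrices equals an explicit path count. This count is at most 16 for a suitable ordering of any logically Cartesian three-dimensional grid, and it can be exponentially large for the lexicographic ordering. We also characterize all element structures, hybrid or not, on which IC(0) succeeds for all element matrices and all orderings. Finally, we show that IC($k$) can fail for every $k\ge1$ on uniform triangulations, where IC(0) cannot.

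## 1. Introduction

Mixed-hybrid finite elements are widely used for the pressure equation of reservoir simulation, where cells are distorted and permeabilities are anisotropic and discontinuous. The resulting matrices are symmetric positive definite (SPD). Hu, Wu, Wu, Xu, Zhang, Zhang, and Zikatanov [8] precondition them by placing an incomplete factorization $B$ between two steps of a multigrid iteration $S$. Their combined preconditioner is SPD if $S$ is non-expansive and $B$ is SPD. In [8, Section 3.3], the positive definiteness of IC($k$) is taken for granted. In [8, Remark 2.2], the scaling that would allow $B$ and $S$ to exchange roles is described as hard to find. We ask whether the factorization of these particular matrices is in fact positive definite, and what that scaling is.

IC can produce a negative pivot for an SPD matrix [11]. It succeeds for M-matrices [15], and more generally for H-matrices with positive diagonal [14]. It also succeeds for every SPD matrix if the pattern and the ordering satisfy a restrictive combinatorial condition [19]. These results do not cover hybrid methods. Even for the Laplacian on a fine square grid, the matrix of the face unknowns is not an H-matrix (Section 5), and the counterexample in [11] has exactly the face pattern of a $2\times2$ grid. The usual remedies therefore change the method. One shifts or compensates the diagonal [1, 4, 14, 17], factors the element matrices before assembly [7, 10], or first replaces the matrix by an M-matrix [6]. For the use of incomplete factorizations as smoothers on model anisotropic problems, see [20].

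In this paper, we show that on most standard meshes no remedy is needed. Assume that each unknown belongs to at most two cells and that the unknowns of each interface are numbered consecutively. If no three cells are mutually adjacent, then IC(0) on the element pattern succeeds for all positive semidefinite element matrices with positive definite sum (Theorem 2.1). The hypothesis holds for logically Cartesian grids of any geometry. It can fail at faults and on Voronoi grids, and there a small modification of IC(0) still succeeds.

We then find the exact worst case of $\lambda_{\max}(BA)$ for each mesh and ordering (Theorem 2.2). This determines the admissible scalings of $B$. We also characterize all element structures on which IC(0) succeeds for every ordering and all element matrices (Theorem 3.2). The characterization contains both the H-matrix theorem for IC(0) and the hybrid case with one unknown per interface. To our knowledge, these results are new.

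Two ingredients have precedents. The preservation of local positive semidefiniteness under local elimination also keeps Gaussian belief propagation well defined [13, 16]; see [5] for the relation of that method to elimination. Identity (3.1) is the star–mesh formula familiar from the elimination of graph Laplacians [12].

Section 2 defines and analyzes the factorization. Section 3 treats general element structures. Section 4 shows that the worst cases occur for diffusion problems, and Section 5 gives an example with constant coefficients. Section 6 contains concluding remarks. Exact arithmetic is assumed throughout.

## 2. Definition of the cellwise factorization

Let $\mathcal T$ be a finite family of subsets, called *cells*, that cover the unknowns $\{1,\dots,n\}$. A matrix $A$ is *admissible* if it is SPD and

$$
(Ax,x)=\sum_{K\in\mathcal T}q_K(x),
$$

where each $q_K$ is a nonnegative quadratic form in the unknowns of $K$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

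The *element pattern* is $\mathcal P=\bigcup_K K\times K$. IC(0) is symmetric Gaussian elimination in which updates outside $\mathcal P$ are discarded. A position in $\mathcal P$ is kept even if its entry happens to vanish. An incomplete factorization *succeeds* if all its pivots are positive, and *fails* otherwise. We use the following standard fact, which follows by induction on the columns.

**(U)** Let $L$ be unit lower triangular and zero outside $\mathcal P$, and let $\Delta$ be diagonal and positive. If $L\Delta L^T$ agrees with $A$ on $\mathcal P$, then IC(0) succeeds and returns $L\Delta L^T$.

We call $\mathcal T$ *hybrid* if every unknown belongs to at most two cells, and we assume this for the rest of the section.

- Two distinct cells $K,K'$ are *neighbors* if $K\cap K'\ne\emptyset$, and $K\cap K'$ is then an *interface*. This relation defines the *cell graph*.
- An unknown that belongs to only one cell is *private*.
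- The *blocks* are the interfaces and the individual private unknowns. They partition the unknowns, and two distinct blocks lie in at most one common cell.

We fix an arbitrary ordering of the blocks and number the unknowns block by block.

**Algorithm 2.1.** Set $\hat A=A$. For each block $f$ in order, do the following.

1. Let $D_f$ be the diagonal block of $\hat A$ at $f$.
2. For each cell $K\supseteq f$, let $C_{K,f}$ be the block row of $\hat A$ at $f$, with all columns set to zero except those of the unknowns of $K$ that come after $f$.
3. Subtract $\sum_{K\supseteq f}C_{K,f}^TD_f^{-1}C_{K,f}$ from $\hat A$, and delete the rows and columns of $f$.

The algorithm defines $M$ and $B=M^{-1}$ by

$$
(Mx,x)=\sum_f(D_fy_f,y_f),\qquad y_f=y_f(x)=x_f+D_f^{-1}\sum_{K\supseteq f}C_{K,f}x .
\tag{2.1}
$$

The map $x\mapsto(y_f)_f$ is unit block triangular and has its entries in $\mathcal P$. The algorithm needs only the assembled matrix and the lists of unknowns of the cells. It differs from block IC(0) by omitting every update that couples the two sides of the interface being eliminated.

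**Theorem 2.1.** *Let $\mathcal T$ be hybrid and $A$ admissible. For every ordering of the blocks, all $D_f$ are SPD, and hence $B$ is SPD. If the cell graph has no triangle, then IC(0) succeeds and returns $M$.*

*Proof.* We show by induction that $\hat A$ remains admissible for the cells restricted to the remaining unknowns. Suppose this holds before the step at $f$, with forms $q_K$. Then $D=D_f$ is SPD.

Let $K_1,K_2$ be the cells containing $f$. Write $q_i=q_{K_i}$ and $c_i=C_{K_i,f}x$, and set $q_2=0$, $c_2=0$ if $f$ is private. Write $x=(x_f,x')$, where $x'$ consists of the later unknowns. The two cells have no later unknown in common, so $C_{K_i,f}$ comes from $q_i$ alone. The step therefore replaces $q_i$ by

$$
\hat q_i(x')=q_i(0,x')-(D^{-1}c_i,c_i),
\tag{2.2}
$$

which is a form in the remaining unknowns of $K_i$. Put $r_f=2(D^{-1}c_1,c_2)$. Completing the square gives

$$
q_1+q_2=(Dy_f,y_f)+\hat q_1+\hat q_2-r_f .
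\tag{2.3}
$$

The same calculation shows that for all real $s,t$,

$$
0\le\min_z\,\bigl[q_1(z,sx')+q_2(z,tx')\bigr]=s^2\hat q_1+t^2\hat q_2-st\,r_f .
$$

Hence

$$
\hat q_1\ge0,\qquad \hat q_2\ge0,\qquad |r_f|\le2\sqrt{\hat q_1\hat q_2}.
\tag{2.4}
$$

Let $Q$ and $\hat Q$ be the sums of all cell forms before and after the step. Given $x'\neq0$, choose $x_f$ so that $y_f=0$. Then $0<Q(x)=\hat Q(x')-r_f\le2\hat Q(x')$. Thus $\hat Q$ is positive definite, which completes the induction.

Summing (2.3) over all steps gives

$$
(Mx,x)=(Ax,x)+\sum_fr_f(x).
\tag{2.5}
$$

The form $r_f$ contains only products $x_ix_j$ with $i\in K_1\setminus K_2$ and $j\in K_2\setminus K_1$. If $(i,j)\in\mathcal P$, a third cell contains both $i$ and $j$, and it forms a triangle with $K_1$ and $K_2$. Without triangles, $M$ therefore agrees with $A$ on $\mathcal P$.

Factoring each $D_f$ exactly in (2.1) gives $M=L\Delta L^T$. A column of $L$ belonging to an unknown of $f$ is supported in the cells containing $f$, so $L$ vanishes outside $\mathcal P$. Now (U) applies. ∎

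*Remark 2.1.* Kershaw's SPD matrix [11],

$$
\begin{pmatrix}3&-2&0&2\\-2&3&-2&0\\0&-2&3&-2\\2&0&-2&3\end{pmatrix},
$$

has the pattern of the four interior faces of a $2\times2$ grid, and its IC(0) pivots are $3,\,5/3,\,3/5,\,-5$. So Theorem 2.1 is not a property of the pattern alone. Regarding the same matrix as a single element matrix shows why accidental zeros must be kept in $\mathcal P$.

### 2.1. Effectiveness of $B$

For a block $f\subseteq K$, let $f^K$ be the next block of $K$ in the ordering, if there is one. Draw an arc from $f$ to each such *successor*, and call $f$ *terminal* if it has none. Let $\pi(f)$ be the number of directed paths from $f$ to a terminal block. Thus

$$
\pi(f)=1\ \text{ for terminal } f,\qquad \pi(f)=\sum_{K\supseteq f}\pi(f^K)\ \text{ otherwise},
$$

where missing terms are omitted. One backward pass computes $\pi_*=\max_f\pi(f)$.

**Theorem 2.2.** *For every hybrid $\mathcal T$ and every ordering of its blocks,*

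$$
\sup_{A\ \mathrm{admissible}}\lambda_{\max}(BA)=\pi_* .
$$

*Proof. Upper bound.* Fix $x$. At each stage of the algorithm, let $\Phi=\sum_Kq_K(x)/\pi(f_K)$, where $f_K$ is the first remaining block of $K$ and exhausted cells are omitted. Initially $\Phi\ge(Ax,x)/\pi_*$, and finally $\Phi=0$.

At the step $f$, both cells containing $f$ have weight $1/\pi(f)$. By (2.3), (2.4), and the Cauchy–Schwarz inequality,

$$
\frac{q_1+q_2}{\pi(f)}
\le\frac{(D_fy_f,y_f)+(\sqrt{\hat q_1}+\sqrt{\hat q_2})^2}{\pi(f)}
\le(D_fy_f,y_f)+\frac{\hat q_1}{\pi(f^{K_1})}+\frac{\hat q_2}{\pi(f^{K_2})}.
$$

If a successor is missing, then $\hat q_i=0$ and the term is omitted. So $\Phi$ decreases by at most $(D_fy_f,y_f)$. Summing gives $A\le\pi_*M$.

*Lower bound.* We may assume that each block is a single unknown, by letting all its other unknowns enter only through a positive diagonal. We may also assume that each unknown lies in exactly two cells. Indeed, adding a cell $\{f\}$ for a private unknown $f$ changes neither the admissible matrices, nor $M$, nor the arcs.

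For each $f=K_1\cap K_2$, choose positive numbers $\beta_i=\beta_{K_i,f}$ with $\beta_1^2+\beta_2^2=1$. We define linear forms $s_i=s_{K_i,f}$ by backward recursion. If $f$ is terminal, let $s_i=\beta_ix_f$. Otherwise let

$$
s_1=-\beta_2x_f+\frac{\hat s_1}{\beta_1},\qquad s_2=\beta_1x_f+\frac{\hat s_2}{\beta_2},
$$

where $\hat s_i=s_{K_i,f^{K_i}}$, or $\hat s_i=0$ if that successor is missing. Take $q_K=s_{K,f}^2$, with $f$ the first block of $K$.

The sum of these forms may be singular, but the algorithm still runs. At the step $f$, the two current forms are $s_1^2$ and $s_2^2$, the pivot is $D_f=1$, and (2.2) gives $\hat q_i=\hat s_i^2$. For terminal $f$ we have $y_f=x_f$. For all other $f$,

$$
y_f=-\beta_2s_1+\beta_1s_2,\qquad \beta_1s_1+\beta_2s_2=\hat s_1+\hat s_2 .
$$

Prescribe numbers $z_f$ at the terminal blocks. Choose $x$ so that $y_f=z_f$ there and $y_f=0$ elsewhere. Then $s_{K,f}(x)=\beta_{K,f}z_f$ for all $f\subseteq K$, where at nonterminal blocks

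$$
z_f=\sum_{K\supseteq f}\beta_{K,f^K}\,z_{f^K}.
\tag{2.6}
$$

Let $f_0$ be the earliest block with $\pi(f_0)=\pi_*$. Since $\pi$ does not increase along arcs, $f_0$ is the first block of both its cells. Therefore

$$
(Ax,x)\ge z_{f_0}^2,\qquad (Mx,x)=\sum_{f\text{ terminal}}z_f^2 .
$$

Let $\nu(f)$ be the number of directed paths from $f_0$ to $f$, with $\nu(f_0)=1$. At terminal blocks take $z_f=\sqrt{\nu(f)}$, so that $(Mx,x)=\pi_*$.

Suppose $f\ne f_0$ and $\nu(f)>0$. Then $\nu(f)=\nu_1+\nu_2$, where $\nu_i$ is the value of $\nu$ at the predecessor of $f$ in $K_i$, or zero if there is none. With the choice $\beta_{K_i,f}^2=\nu_i/\nu(f)$, backward induction in (2.6) gives

$$
z_f=\pi(f)\sqrt{\nu(f)}\qquad\text{whenever }\nu(f)>0 .
$$

In particular $z_{f_0}=\pi_*$. Some of these $\beta$'s may vanish, but $z_{f_0}$ is a polynomial in them. Positive choices therefore bring $z_{f_0}^2/(Mx,x)$ arbitrarily close to $\pi_*$.

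Finally, fix such a choice and replace $A$ by the admissible matrix $A+\varepsilon I$. All pivots equal $1$ at $\varepsilon=0$, so $M$ is continuous there. Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 2.3.** *Let $\mathcal T$ be hybrid, and number the private unknowns first.*

(a) *Suppose the interfaces are ordered by $c\ge1$ colors, and no cell has two interfaces of one color. Then $\pi_*\le2^{c-1}$. If each cell has at most $m$ neighbors, some ordering gives $\pi_*\le2^m$.*

(b) *On a logically Cartesian grid in $d$ dimensions, some ordering gives $\pi_*\le4^{d-1}$.*

*Proof.* A private unknown has at most one successor, so it does not raise the maximum. In (a), the last color has $\pi=1$, and each earlier color at most doubles the maximum. By Vizing's theorem [18], the edges of a simple graph of maximum degree $m$ can be properly colored with $m+1$ colors.

In (b), treat each of the first $d-1$ coordinate directions in turn. List the interfaces normal to it in even positions, and then those in odd positions. End with the interfaces normal to the last direction, by increasing coordinate. Each block of this final group has at most one successor, so $\pi=1$ on it. It is preceded by $2(d-1)$ colors. ∎

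For a lower bound, we compare $B$ with the overlapping Schwarz preconditioner on cells,

$$
B_{\rm as}=\sum_KI_K(I_K^TAI_K)^{-1}I_K^T,
$$

where $I_K$ denotes extension by zero.

**Theorem 2.4.** *Let $\mathcal T$ be hybrid and $A$ admissible, and let each cell have at most $m\ge1$ neighbors. Then $B\ge B_{\rm as}/(4m)$ for every ordering of the blocks. If the cell graph has no triangle, then $B\ge B_{\rm as}/(2m)$.*

*Proof.* Write $x=\sum_Kx_K$, with $x_K$ supported in $K$. The form $y_f$ involves only the cells containing $f$, and at most $2m$ cells meet those. Hence

$$
(Mx,x)\le2m\sum_K(Mx_K,x_K).
$$

Without triangles, $(Mx_K,x_K)=(Ax_K,x_K)$. In general we claim that $(Mx_K,x_K)\le2(Ax_K,x_K)$.

If $f\subseteq K$, then $r_f(x_K)=0$, because $x_K$ vanishes on the later unknowns of the other cell containing $f$. If $f\not\subseteq K$, then

$$
r_f(x_K)\le\sum_{K'\supseteq f}\bigl(D_f^{-1}C_{K',f}x_K,\;C_{K',f}x_K\bigr).
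$$

Fix $K'\neq K$. On $K'$, the vector $x_K$ is supported in the single block $K\cap K'$, or is zero. Only blocks $f$ preceding $K\cap K'$ contribute to the terms with this $K'$. By (2.2), their contributions telescope to at most the initial value $q_{K'}(x_K)$. Summing over $K'$ and using (2.5) proves the claim.

It remains to minimize over the decompositions of $x$ and use the identity $(B_{\rm as}^{-1}x,x)=\min\sum_K(Ax_K,x_K)$; see [21]. ∎

### 2.2. Application to the combined preconditioner

Given a smoother $S$, put $\widetilde S=S+S^T-S^TAS$ and $\rho=\|I-SA\|_A^2$. The combined preconditioner of [8] is

$$
B_{\rm co}=\widetilde S+(I-S^TA)B(I-AS).
$$

Its reversed version, with a damping parameter $\omega>0$, is defined by

$$
I-\overline B_\omega A=(I-\omega BA)(I-\widetilde SA)(I-\omega BA).
$$

**Corollary 2.5.** *Let $\mathcal T$ be hybrid, let each cell have at most $m\ge1$ neighbors, and let $B$ be given by Algorithm 2.1.*

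(a) *If $A$ is admissible and $\rho\le1$, then $B_{\rm co}$ is SPD. With $\gamma=\lambda_{\min}(B_{\rm as}A)/(4m)$, the eigenvalues of $B_{\rm co}A$ lie in*

$$
[\,1-\rho+\rho\gamma,\ \ 1+\rho(\pi_*-1)\,].
$$

(b) *The following statements are equivalent:*

- *$\omega\le2/\pi_*$;*
- *$\|I-\omega BA\|_A\le1$ for all admissible $A$;*
- *$\overline B_\omega$ is SPD for all admissible $A$ and all $S$ with $\rho<1$.*

*Proof.* For (a), we follow the argument of [8, Theorem 2.2]. Theorems 2.2 and 2.4 give $\gamma A^{-1}\le B\le\pi_*A^{-1}$. Moreover $0<\gamma\le1$, since $M$ and $A$ have the same first diagonal entry. The matrix

$$
W=A^{-1}-\widetilde S=(I-S^TA)A^{-1}(I-AS)
$$

satisfies $0\le W\le\rho A^{-1}$, and

$$
A^{-1}-(1-\gamma)W\le B_{\rm co}\le A^{-1}+(\pi_*-1)W .
$$

In (b), the first two statements are equivalent by Theorem 2.2. They give $\|I-\overline B_\omega A\|_A\le\rho<1$, which implies the third. Conversely, suppose $\|I-\omega BA\|_A>1$ and take $S=\tau I$ with small $\tau>0$. Then $\rho<1$. As $\tau\to0$, the operator $\overline B_\omega A$ tends to $I-(I-\omega BA)^2$, which has a negative eigenvalue. ∎

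## 3. General element structures

We now allow an unknown to belong to any number of cells. All our counterexamples come from one observation.

**Lemma 3.1.** *Consider an incomplete factorization with a fixed symmetric pattern. Let $w,g,u,v$ be consecutive unknowns, in this order, such that the pattern contains every pair among them except $\{g,v\}$. Suppose that for a matrix $A_0$ the pivots before $w$ are positive. Suppose also that on reaching $w$, the working matrix on these four unknowns has the quadratic form*

$$
(\alpha_1x_w+\alpha_2x_g+\alpha_3x_u)^2+(\alpha_4x_w+\alpha_5x_v)^2,\qquad \text{all }\alpha_i\neq0 .
$$

*Then the factorization fails for every symmetric matrix with this pattern that is sufficiently close to $A_0$.*

*Proof.* Exact elimination of $w$ would leave the form

$$
\frac{(\alpha_4\alpha_2x_g+\alpha_4\alpha_3x_u-\alpha_1\alpha_5x_v)^2}{\alpha_1^2+\alpha_4^2}.
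$$

Its matrix is $zz^T$, where $z\in\mathbb R^3$ has no zero entry. The incomplete step leaves the tridiagonal part of $zz^T$, whose determinant is $-(z_1z_2z_3)^2<0$. The determinant stays negative for nearby matrices. The next three pivots are those of the exact factorization of this tridiagonal matrix, so they cannot all be positive. ∎

Let $G$ be the graph of $\mathcal P$, whose vertices are the unknowns. We call a clique of $G$ *solitary* if every vertex outside it has at most one neighbor in it.

**Theorem 3.2.** *For an arbitrary family $\mathcal T$, the following statements are equivalent.*

(i) *IC(0) succeeds for every admissible matrix and every ordering of the individual unknowns.*

(ii) *Every cell with at least three unknowns is contained in a solitary clique of $G$.*

*Proof that* (ii) *implies* (i). Let $\mathcal C(G)$ be the set of positive definite forms that are sums of nonnegative forms, each supported in a vertex, an edge, or a solitary clique of $G$. By (ii), it contains all admissible matrices. Solitary cliques remain solitary when a vertex is deleted. It therefore suffices to show that the IC(0) step at any vertex $v$ maps $\mathcal C(G)$ into $\mathcal C(G-v)$.

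Let $q_i$ be the summands whose supporting sets $Q_i$ contain $v$. By merging summands, we may assume that no $Q_i$ contains another.

Suppose $Q_i$ is solitary and $j\ne i$. A vertex of $Q_j\setminus Q_i$ is adjacent to all of $Q_i\cap Q_j$, so $Q_i\cap Q_j=\{v\}$. Every vertex of $Q_j-v$ is adjacent to $v$, so it has no neighbor in $Q_i-v$. Hence each pair $i\neq j$ is of one of two types:

1. The sets $Q_i-v$ and $Q_j-v$ are disjoint, and no edge joins them.
2. Both $Q_i$ and $Q_j$ are edges, and $(Q_i\cup Q_j)-v$ is an edge.

Write $q_i=d_i(x_v+t_i)^2+p_i$. Here $d_i\ge0$, while $t_i$ is a linear form and $p_i$ a nonnegative quadratic form, both supported in $Q_i-v$. The pivot $d=\sum_id_i$ is positive, and exact elimination gives

$$
\min_{x_v}\sum_iq_i=\sum_ip_i+\frac1d\sum_{i<j}d_id_j(t_i-t_j)^2 .
\tag{3.1}
$$

The incomplete step replaces $(t_i-t_j)^2$ by $t_i^2+t_j^2$ for pairs of the first type, and changes nothing else. Every resulting term has a permitted support. Since $t_i^2+t_j^2\ge\frac12(t_i-t_j)^2$, the result is at least half the exact Schur complement. It is therefore positive definite.

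*Proof that* (i) *implies* (ii). Suppose a cell $K$ with $|K|\ge3$ lies in no solitary clique. Let $Q\supseteq K$ be a maximal clique. Some $v\notin Q$ has two neighbors $w,u\in Q$. By maximality, $v$ also has a non-neighbor $g\in Q$.

Put $T=\{w,g,u\}$. Choose an injection $\phi:T\to K$ that fixes $T\cap K$ pointwise, and define

$$
(A_0x,x)=(x_{\phi(w)}+x_{\phi(g)}+x_{\phi(u)})^2+\sum_{t\in T\setminus K}(x_t-x_{\phi(t)})^2+(x_w-x_v)^2 .
$$

Each term is supported in a cell, so $A_0+\varepsilon I$ is admissible for $\varepsilon>0$.

Number the unknowns of $\phi(T\setminus K)$ first, followed by $w,g,u,v$. For $A_0$, the first group has positive pivots. It is eliminated exactly, because all fill lies in $Q$. What remains is

$$
\frac{(x_w+x_g+x_u)^2}{1+|T\setminus K|}+(x_w-x_v)^2 .
$$

By Lemma 3.1, IC(0) fails on $A_0+\varepsilon I$ for small $\varepsilon$. ∎

*Remark 3.1.* Condition (ii) is vacuous if all cells have at most two unknowns. Symmetric H-matrices with positive diagonal are assembled from such cells [3], so we recover the IC(0) case of [14]. Condition (ii) also holds for hybrid families that have one unknown per interface and no triangle, since every cell is then solitary.

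**Corollary 3.3.** *Let $\mathcal T$ be hybrid, with a connected cell graph and at least four cells. Then IC(0) succeeds for all admissible matrices and all orderings of the blocks if and only if the cell graph has no triangle.*

*Proof.* Sufficiency is Theorem 2.1. If $K_1,K_2,K_3$ form a triangle, we may assume that $K_1$ has a neighbor $K_4$ outside it. Choose unknowns

$$
w\in K_1\cap K_2,\qquad g\in K_1\cap K_4,\qquad u\in K_1\cap K_3,\qquad v\in K_2\cap K_3,
$$

and put their blocks first, in this order. The only pair among them that is missing from $\mathcal P$ is $\{g,v\}$. Take

$$
q_{K_1}=(x_w+x_u-2x_g)^2,\qquad q_{K_2}=(x_w-x_v)^2,
\tag{3.2}
$$

set the other forms to zero, and add $\varepsilon I$. All other unknowns are decoupled and do not affect these four pivots. Lemma 3.1 applies. ∎

## 4. A model problem in reservoir simulation

Consider $-\nabla\cdot(a\nabla p)+cp=F$, with an SPD tensor $a$ and $c\ge0$. In the mixed-hybrid method, the unknowns are a pressure $p_K$ in each cell and a multiplier $\lambda$ on each interior face. Eliminating the flux gives the SPD system [8, (5.1)], whose cell forms are

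$$
q_K(p,\lambda)=\max_{\mathbf v\in V_h(K)}\Bigl\{2(\lambda-p_K,\mathbf v\cdot\mathbf n)_{\partial K}-(a^{-1}\mathbf v,\mathbf v)_K\Bigr\}+(cp_K,p_K)_K\ \ge0 .
$$

Here $V_h(K)$ is the local flux space. The structure is hybrid, so Section 2 applies on every polyhedral mesh.

The cell graph of a logically Cartesian grid is bipartite and has no triangle. In a conforming simplicial mesh, a triangle occurs exactly when an interior vertex ($d=2$) or interior edge ($d=3$) is surrounded by precisely three cells. A fault produces a triangle when one cell abuts two neighboring cells on its other side.

We number the pressures first, as in [8]. Their elimination is exact and creates no fill outside $\mathcal P$. It changes neither $\pi_*$ nor the levels of fill among the faces, and it contributes only eigenvalues $1$ to $BA$. We may therefore work with the condensed system for the face values $x_f$.

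Now take lowest-order Raviart–Thomas elements on simplices, $c=0$, and a constant tensor $a_K$ in each cell. Eliminating $p_K$ restricts $\mathbf v$ to divergence-free fields, which are constant. This gives the Crouzeix–Raviart form (cf. [2])

$$
q_K(x)=|K|^{-1}(a_KN_Kx,N_Kx),\qquad N_Kx=\sum_{f\subset\partial K}|f|\,\mathbf n_{K,f}\,x_f .
\tag{4.1}
$$

The kernel of $N_K$ consists of the constants. Hence every nonnegative form in the $d+1$ face values that vanishes on constants is a limit of forms (4.1) with SPD tensors.

For IC($k$) we use the usual level-of-fill pattern. A pair is kept if and only if it is joined in $G$ by a path of at most $k+1$ edges whose interior vertices precede both endpoints [9].

**Theorem 4.1.** *Consider the discretization* (4.1) *on a conforming simplicial mesh in dimension $d\in\{2,3\}$, with Dirichlet conditions on the whole boundary and at least one interior face. Let the $a_K$ range over all SPD tensors.*

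(a) *For every ordering of the faces, Algorithm 2.1 satisfies $\sup\lambda_{\max}(BA)=\pi_*$.*

(b) *Suppose the cell graph is connected and has at least four cells. Then IC(0) succeeds for all tensors and all orderings of the faces if and only if the cell graph has no triangle.*

(c) *Let $k\ge1$ and $N\ge k+2$. Divide the squares of an $N\times N$ grid by parallel diagonals. On this mesh IC(0) always succeeds, but for some ordering IC($k$) fails on a nonempty open set of tensors.*

*Proof.* (a) The proof of Theorem 2.2 provides forms $q_K=(\sum_fg_{K,f}x_f)^2$, summed over interior faces, with positive pivots and a Rayleigh quotient as close to $\pi_*$ as we wish. We must arrange that they vanish on constants.

If $K$ has a boundary face, then $x_f=0$ on that face, and we can choose its coefficient to make the coefficient sum zero. For the other cells we rescale the unknowns. Replacing each $g_{K,f}$ by $g_{K,f}\sigma_f$, with all $\sigma_f\ne0$, transforms $A$ and $M$ by the same diagonal congruence. It therefore suffices to find a null vector $\sigma$, with no zero entry, of the matrix $\Gamma=(g_{K,f})$ whose rows are the cells without boundary faces.

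Any $s\ge1$ such cells have at least $\lceil3s/2\rceil\ge s+1$ distinct faces. After any one face is deleted, Hall's theorem therefore matches the rows to distinct remaining faces. So after an arbitrarily small generic perturbation of the $g_{K,f}$, the matrix $\Gamma$ has full row rank with any one column deleted. For each $f$ there is then a null vector with $\sigma_f=1$. A generic linear combination of these vectors has no zero entry.

The rescaled forms are limits of forms (4.1). Since the pivots are positive, $M$ is continuous at the limit. This proves (a).

(b) The forms (3.2) vanish on constants, and the failure in Lemma 3.1 persists under small perturbations. The proof of Corollary 3.3 therefore applies.

(c) The cell graph is bipartite, so IC(0) succeeds. Choose a row of squares other than the top and bottom ones. Let

$$
g,\ h,\ w=b_0,\ b_1,\ \dots,\ b_k=v
$$

be $k+3$ consecutive interior edges crossing this row, alternately vertical and diagonal. Let $u$ be the third edge of the triangle between $h$ and $w$. In $G$, the crossing edges form an induced path, and among them $u$ is adjacent only to $h$ and $w$.

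Number $h,b_1,\dots,b_{k-1}$ first, then $w,g,u,v$, and then all other faces. The pairs $\{g,w\}$, $\{g,u\}$, $\{w,u\}$, $\{w,v\}$, $\{u,v\}$ have levels $1,\,1,\,0,\,k-1,\,k$, respectively, and are kept. The pair $\{g,v\}$ has level $k+1$ and is dropped. Take

$$
(A_0x,x)=(x_g-x_h)^2+(x_h+x_u-2x_w)^2+\sum_{j=1}^k(x_{b_{j-1}}-x_{b_j})^2 .
$$

Each term lies in one cell and vanishes on constants, so $A_0$ is a limit of matrices assembled from (4.1). The first group of unknowns has positive pivots and is eliminated exactly. It leaves

$$
\tfrac12(x_g+x_u-2x_w)^2+\tfrac1k(x_w-x_v)^2 ,
$$

and Lemma 3.1 applies. ∎

## 5. An example with constant coefficients

Take an $N\times N$ grid of unit squares, $c=0$, and a constant tensor $a$. Denote the face values of a cell by $x_E,x_W,x_N,x_S$, and put $\xi=(x_E-x_W,\,x_N-x_S)$. In coordinates $(X,Y)$ centered in the cell, the divergence-free Raviart–Thomas fields are spanned by the constants and $(X,-Y)$. Maximizing over them gives

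$$
q_K=(a\xi,\xi)+\frac{3}{\operatorname{tr}a^{-1}}\,(x_E+x_W-x_N-x_S)^2 .
\tag{5.1}
$$

For $a=I$, a row of $A$ away from the boundary has diagonal entry $5$ and off-diagonal entries of total modulus $7$. On large grids the comparison matrix is thus indefinite, and $A$ is not an H-matrix. Theorem 2.1 nevertheless shows that IC(0) succeeds.

The next result shows that a constant tensor can already make $\lambda_{\max}(BA)$ exponentially large. Impose Dirichlet conditions, except on the east face of the cell $(N,N)$. That face has a Neumann condition and carries an unknown. In the *lexicographic ordering*, the cells are visited row by row from the southwest, and each lists its interior west and south faces. The Neumann face comes last.

**Proposition 5.1.** *Let $a=\begin{pmatrix}1+\varepsilon&1\\1&1+\varepsilon\end{pmatrix}$ with $\varepsilon>0$, and let $B$ be given by IC(0). With the lexicographic ordering,*

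$$
\liminf_{\varepsilon\to0}\lambda_{\max}(BA)\ge\frac1{N^2}\binom{2N-2}{N-1}.
$$

*With the ordering of Corollary 2.3(b), $\lambda_{\max}(BA)\le4$ for all $N$ and $\varepsilon$.*

*Proof.* The second statement follows from Theorem 2.2 and Corollary 2.3.

For the first, as $\varepsilon\to0$ the form (5.1) tends to $\ell_K^2$, where $\ell_K=x_E-x_W+x_N-x_S$. Apply Algorithm 2.1 to these limiting forms. Each cell form remains $1/R_K$ times the square of the remaining part of $\ell_K$, with $R_K=1$ initially. By (2.2), eliminating an interface replaces the values $R_K$ and $R_{K'}$ on its two sides by their sum. In particular, all pivots are positive and no $R_K$ decreases.

Let $R_{ij}$ be the value for the cell $(i,j)$ after its west and south faces have been eliminated. Then $R_{11}=1$ and $R_{ij}\ge R_{i-1,j}+R_{i,j-1}$, with missing terms omitted. Hence $R_{NN}\ge\binom{2N-2}{N-1}$.

The last pivot is $1/R_{NN}$. Choose $x$ with $x_n=1$ and $y_f=0$ at all earlier faces, so that $(Mx,x)=1/R_{NN}$. Interior faces cancel in the sum $\sum_K\ell_K(x)$, which therefore equals $x_n=1$. Thus $(Ax,x)\ge1/N^2$. Continuity at $\varepsilon=0$ completes the proof. ∎

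For $N=10$ the lower bound already exceeds $486$. For small $\varepsilon$, the undamped iteration with $B$ therefore diverges, while $B_{\rm co}$ is still SPD for every non-expansive smoother.

## 6. Concluding Remarks

For hybrid discretizations ordered by blocks, the positive definiteness assumed in [8] holds for IC(0) on the element pattern whenever no three cells are mutually adjacent. It can fail when such cells are present, and it can fail for every higher level of fill even when they are absent. Algorithm 2.1 is positive definite on every mesh, with no shift and no additional fill. The largest damping parameter that makes it non-expansive for all admissible matrices is exactly $2/\pi_*$.

Our counterexamples choose the ordering, and we have not characterized the individual orderings for which IC(0) is safe on a mesh with triangles. The extremal examples use degenerating tensors, so the worst case of $\lambda_{\max}(BA)$ under a fixed bound on anisotropy and contrast remains open. We do not claim a mesh-independent condition number, nor that the mechanisms found here caused the particular failures reported in [8].
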